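# Phase-Bounded Broadcast Networks over Cographs and the Ordinal $\Gamma_\omega$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a broadcast network, copies of one finite-state protocol occupy the vertices of a graph and send messages to all their neighbors. Coverability asks whether some process can reach a given state. It is undecidable over arbitrary graphs, and two remedies have been studied: restricting the graphs, and bounding the number of sending and receiving phases of each process. We determine the complexity of coverability over cographs, the graphs with no induced path on four vertices. With one phase, earlier work gives ExpSpace-completeness. We prove that with any bound of at least two phases, or with no bound, the problem is complete for the fast-growing class $\mathbf F_{\Gamma_\omega}$ under primitive recursive reductions. Over trivially perfect graphs, where a process hears its ancestors and descendants in a forest, the same statement holds with $\mathbf F_{\varphi_\omega(0)}$. Coverability over cographs is therefore decidable, but no algorithm for it can be proved to terminate in $\mathsf{ATR}_0$.

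## 1 Introduction

*Verifying broadcast networks.* A protocol for an unknown number of participants must be safe on every network on which it may be deployed. When every message reaches every process, coverability is decidable [11] and Ackermannian [21]. Delzanno, Sangnier and Zavattaro [9] let messages travel only along the edges of a graph. Coverability is then undecidable, because a long line of processes can serve as a tape. It is decidable when simple paths have bounded length [9], and for certain graphs assembled from cliques [10]. The bounded-path problem is $\mathbf F_{\varepsilon_0}$-complete [2], and its fixed-depth versions have recently been classified [3]. Related results hold for rendez-vous on trees [8]. The complete problems surveyed in [3, 20] stop at $\varepsilon_0$, the ordinal of Peano arithmetic.

*Bounding phases.* Guillou, Sangnier and Sznajder [15] restrict the protocol instead, allowing each process only $k$ phases of broadcasts or receptions. Over arbitrary graphs they obtain ExpSpace-completeness for $k=1$, decidability for $k=2$, and undecidability for $k\ge6$. Their algorithms unfold the topology into a tree and then bound its height. For two phases this gives an $\mathbf F_{\varepsilon_0}$ upper bound through [2]. Unfolding is unavailable when the protocol is meant for a particular family of dense topologies, so it does not tell us what a phase bound gains there.

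*Nested clusters.* We study a basic family of this kind. Cographs are built by repeatedly combining two networks with either all links or no link between them. They include cliques, stars, and clusters nested to any depth. Trivially perfect graphs form the subfamily of hierarchies in which a process hears its ancestors and descendants. Labelled cographs are well-quasi-ordered [7], so standard arguments show that coverability is decidable on them. The question is at what cost.

*Our contributions.* We show that coverability is $\mathbf F_{\Gamma_\omega}$-complete over cographs and $\mathbf F_{\varphi_\omega(0)}$-complete over trivially perfect graphs. In both cases two phases already give the full complexity. In particular, two-phase protocols are strictly harder to verify over these families than over all graphs.

The lower bounds have three main ingredients. In Section 3, processes that never receive and then send more than once simulate programs that repeatedly read and write marks on a cograph. In Section 4, we compare ordinals encoded by trees of unbounded depth, although vertices can disappear during the comparison. The same section makes recursion reliable, by charging every stack error to the most significant part of the ordinal being compared. Section 5 derives hardness and Section 6 gives the matching upper bounds. The longer proofs are in the appendices.

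Several ideas come from earlier work. Weakly computing a fast-growing function and its inverse is the method of [22, 16, 3]. Repeating a lossy simulation until one repetition is exact is in the spirit of [1]. Using receptions only to eliminate processes that broadcast out of turn comes from [15]. Our ordinal functions are those of [12], and our comparison of trees is inspired by the order on Beklemishev's worms [4]. The upper bound is a quantitative form of the tree decompositions in [19, 18]. The ordinal $\Gamma_0$ is known to be the order type of the closely related series-parallel orders [17]. Order types alone give no lower bound for coverability.

## 2 Preliminaries

### 2.1 Networks of processes

We use the model of [15]. A *protocol* has a finite set of states $Q$, an initial state $q_{in}$, and transitions labelled by broadcasts $!!m$, receptions $?m$, or internal actions. A *configuration* labels the vertices of a finite undirected graph, the *topology*, by states. Initially every label is $q_{in}$. In a step, one vertex takes an internal or a broadcast transition. When it broadcasts $m$, each neighbor that has a transition $?m$ must take one, and the other vertices do not move.

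For a family $\mathcal S$ of graphs, $\mathrm{Cover}[\mathcal S]$ asks, given a protocol and a state $q_f$, whether some vertex reaches $q_f$ in some execution over a topology in $\mathcal S$.

A protocol is *$k$-phase-bounded* if $Q$ can be partitioned into $Q_0\ni q_{in}$ and $Q_i^b,Q_i^r$ for $1\le i\le k$ as follows, where $Q_0^b=Q_0^r=Q_0$.

- Internal transitions stay in their part.
- Broadcasts lead from $Q_i^b$ or $Q_{i-1}^r$ to $Q_i^b$, for some $i\geq1$.
- Receptions lead from $Q_i^r$ or $Q_{i-1}^b$ to $Q_i^r$, for some $i\geq1$, or from $Q_k^b$ to $Q_k^r$.

### 2.2 Topologies

A *cotree* is a rooted binary tree whose internal nodes are *unions* or *joins*. It defines a graph on its leaves, in which $x$ and $y$ are adjacent when their least common ancestor $\mathrm{lca}(x,y)$ is a join. These graphs form the family $\mathsf{Cographs}$. They are exactly the graphs with no induced four-vertex path $P_4$. A cotree is *simple* if every join has a leaf child. Simple cotrees define the family $\mathsf{TrivPerf}$ of trivially perfect graphs. Both families are closed under taking induced subgraphs, adding a universal vertex, and replacing a vertex by a clique [5].

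A set $X$ of leaves of a cotree $T$ induces a cotree $T|X$. A *clade* of $X$ is the set of leaves below a node of $T|X$. We write $x\mid yz$ if $x$ is not below $\mathrm{lca}(y,z)$. When $y=z$, this means $x\ne y$. The statements $x\mid yz$ and $y\mid xz$ exclude each other. A cotree with colored leaves is *contained* in $T$ if it is isomorphic to some $T|X$.

### 2.3 Ordinals and complexity classes

Let $\varphi_a$ be the Veblen functions, with $\varphi_0(x)=\omega^x$. Let $\Gamma_0<\Gamma_1<\cdots$ be the first solutions of $\varphi_\gamma(0)=\gamma$, and let $\Gamma_\omega$ be their supremum. Thus $\varepsilon_0<\varphi_\omega(0)<\Gamma_0<\Gamma_\omega$. We write $\oplus$ for the natural sum. Powers of $\omega$ are called *principal*, and the ordinals below a principal ordinal are closed under $\oplus$.

We use the following shift of the Veblen functions:
$$g_a(0)=0,\qquad g_0(x)=\omega^x\quad(x>0),\qquad g_a(1+x)=\varphi_a(x)\quad(a>0).$$
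Each $g_a$ is strictly increasing and continuous, with $g_a(x)\ge x$ and $g_a(1)\ge a$. Its nonzero values are infinite and principal. If $a<b$, then $g_a\circ g_b=g_b$. Consequently $g_a(x)$ is monotone in $a$, and
$$g_a(x)\oplus g_a(y)\le g_a(x\oplus y).\tag{1}$$

Every $\alpha<\Gamma_\omega$ has an expression built from $0$, $1$, the $\Gamma_k$, $\oplus$ and $g$. Its *norm* $\|\alpha\|$ is the least number of symbols in such an expression, where $\Gamma_k$ counts as $k+2$ symbols.

Schmitz [20] defines fast-growing classes up to $\varepsilon_0$. For larger ordinals we use the norm-based approach to fast-growing functions of [6]. A *control* is a strictly increasing primitive recursive function $f$ with $f(n)>n$. Fix $\Lambda\in\{\varphi_\omega(0),\Gamma_\omega\}$. Let $\ell_f(n)$ be the greatest length of a sequence
$$\Lambda>\alpha_1>\dots>\alpha_\ell\qquad\text{with }\|\alpha_i\|\le f^i(n).$$
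It is finite by König's lemma. Put
$$H_f(n)=f^{\ell_f(n)}(n),\qquad \mathbf F_\Lambda=\bigcup_{f\text{ a control}}\mathrm{DTIME}(H_f(n)).$$
For controls $p$ and $f$ we have $p(H_f(p(n)))\le H_{p\circ f\circ p}(n)$. Hence $\mathbf F_\Lambda$ does not depend on the machine model and is closed under primitive recursive many-one reductions. These are the reductions used throughout.

The following table gives the resulting classification. Its first column follows from [15], where it is shown that stars suffice for one phase.

| | 1 phase | $k\ge2$ phases | all protocols |
|---|---|---|---|
| $\mathrm{Cover}[\mathsf{TrivPerf}]$ | ExpSpace-complete | $\mathbf F_{\varphi_\omega(0)}$-complete | $\mathbf F_{\varphi_\omega(0)}$-complete |
| $\mathrm{Cover}[\mathsf{Cographs}]$ | ExpSpace-complete | $\mathbf F_{\Gamma_\omega}$-complete | $\mathbf F_{\Gamma_\omega}$-complete |

From now on, $(\mathcal S,\Lambda)$ is either $(\mathsf{Cographs},\Gamma_\omega)$ or $(\mathsf{TrivPerf},\varphi_\omega(0))$.

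## 3 Programming with 2-Phase-Bounded Protocols

### 3.1 Lossy programs

A *program* has a finite nondeterministic control with an accepting location. It runs on a fixed graph, whose vertices are initially all *live*. It has finitely many variables, which hold sets of live vertices and are initially empty. Some variables, the *pointers*, are written only by picks. The instructions are as follows.

- **Assign** to a variable a Boolean combination of variables.
- **Pick** a vertex $v\in X$ and set a pointer to $\{v\}$. This blocks if $X$ is empty.
- **Test** that two pointers hold adjacent vertices, or that they hold distinct nonadjacent vertices. The test is passed vacuously if one pointer is empty.
- **Delete** the vertices of $X$. They leave all variables and are never live again.

In addition, any vertex may be deleted spontaneously at any time. A run is *exact* if no vertex is ever deleted.

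**Lemma 3.1.** *From a program one can construct, in exponential time, a 2-phase-bounded protocol with a state $q_f$ such that:*

1. *if the program has an exact accepting run on a graph of $\mathcal S$, then $q_f$ is coverable over $\mathcal S$;*
2. *if $q_f$ is coverable over $\mathcal S$, then the program has an accepting run on a graph of $\mathcal S$.*

A vertex is represented by a supply of processes that listen for a long time and speak only once. The danger is that one supply may later behave as two different vertices. To prevent this, supplies are addressed through their neighborhoods in a set of permanent broadcasters. This set can only shrink, so supplies can merge but cannot separate. The proof is in Appendix A.1.

### 3.2 Basic operations

Fix a cotree $T$ of the graph on which a program runs, chosen simple when $\mathcal S=\mathsf{TrivPerf}$. Statements about $T$ keep their meaning for deleted vertices.

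*Counters.* Repeated picks choose an arbitrary subset of a variable. The cardinality of a variable serves as a counter, whose zero test is implemented by emptying it. Such counters are lossy: their values can drop, but cannot rise spontaneously.

*Certificates.* A test followed by picks from its two pointers certifies adjacency or nonadjacency of actual vertices. Picks also certify equality and inequality. Write $e(x,y)\in\{0,1\}$ for adjacency. For distinct $x,y,z$, the program certifies $x\mid yz$ by finding a fourth vertex $u$ with
$$e(x,y)=e(x,z)=e(x,u)\ne e(y,u)=e(z,u).$$
Indeed, two of the three least common ancestors of any three leaves coincide. The displayed condition therefore gives $x\mid yu$ and $x\mid zu$, and hence $x\mid yz$.

*Enforcement.* A loop over a set deletes the unvisited elements when it exits. Nested loops can thus *enforce* a certifiable condition on all tuples of surviving vertices. A loop can also compute the surviving neighbors of a vertex.

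*Cuts and splits.* To *cut* $X=X_0\sqcup X_1$, choose a partition of $X$ and enforce that no edge connects its parts. The parts may be empty.

To *split* $X=\langle L;R\rangle$, choose a partition and enforce, for all $l,l'\in L$ and $r,r'\in R$, that $l$ and $r$ are adjacent, that $r\mid ll'$, and that $l\mid rr'$. Then pick from both parts. At the end of the enforcement, $L$ and $R$ are the two sides of a join at the root of $T|X$.

*Hosts.* Exact runs will use the following graphs $\mathcal H_m\in\mathcal S$. Connect by unions $m$ copies of every cotree with at most $m$ leaves, using only simple cotrees for $\mathsf{TrivPerf}$. Call these leaves *original*. Directly above each internal node, insert a union with a new leaf, the *guard* of that node. Then, above each internal node of the result, insert a join and a union, each with a new leaf. These last leaves certify every true statement $x\mid yz$ about distinct original leaves and guards.

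### 3.3 Recursion

A *leveled procedure* has a level $j\in\mathbb N$, which it can compare with constants, and one or two set arguments. It works on private copies, so it affects its arguments only by deletion. It may call previously defined procedures at level $j$ or $j-1$. It may also call itself at level $j-1$, under one of two disciplines.

- All its calls to itself are in tail position.
- Each variable needed after a call to itself is attached to one argument $B$ and is a subset of $B$. The call replaces $B$ by some $B'\subseteq B$, and each variable attached to $B$ either contains $B'$ or is disjoint from it.

**Lemma 3.2.** *A leveled procedure can be compiled into a program that keeps the level in a counter $J$, with the following properties.*

1. *In a terminating run, the final value of $J$ is at most its initial value. If they are equal, the run is a possibly lossy run of the procedure at that level. We then call it* faithful.
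2. *Consider an exact run of the procedure on original leaves of a large enough host. If all recursive calls under the second discipline pass nonempty proper clades of the caller's arguments, then an exact faithful run of the program reproduces it.*

The stack can still fail, but each failure permanently costs a unit of $J$. The proof is in Appendix A.2.

## 4 Representing Ordinals in Cographs

### 4.1 Scales

Our programs begin by choosing a coloring of some vertices, which they never change. Uncolored vertices are *blank*. We identify a set $X$ with the colored cotree $T|X$.

A *test* is a subprogram that affects its arguments only by deletion. It *accepts* given colored cotrees if, in every large enough host, it has an exact terminating run whenever its arguments are copies of them on original leaves. The arguments may overlap.

**Definition 4.1.** A *scale* consists of:

- a *valuation* $w$, which maps colored cotrees and the empty set to ordinals or to a top value $\infty$, is monotone under containment, and is zero on sets of blank vertices;
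- sets of ordinals $S_0\subseteq S_1\subseteq\cdots$;
- a set of *terms*, containing $0$, terms $\mathrm{big}(n)$, and a term $t[n]$ for each $t\ne0$ and $n\in\mathbb N$;
- for each term, one or more colored cotrees, its *codes*, the code of $0$ being one blank vertex;
- four tests, as in the table below, which may use a counter $N$.

In the table, $\alpha$ is $w(A)$ at the **start** of a terminating run. The values $\beta=w(B)$ and $n=|N|$ are taken at its **end**. The first three tests must also guarantee $\beta<\infty$.

| Test | Guarantee in every terminating run | Accepts all codes of |
|---|---|---|
| $\mathsf{Le}(B,A)$ | $\beta\le\alpha$ | $(t,t)$ |
| $\mathsf{Lt}(B,A)$ | $\beta<\alpha$ | $(t[m],t)$, for every $m$ |
| $\mathsf{Next}(B,A)$ | if $\gamma\in S_n$ and $\gamma<\beta$, then $\gamma\le\alpha$ | $(t,t[n])$ |
| $\mathsf{Big}(A)$ | $\gamma<\alpha$ for all $\gamma\in S_n$ | $\mathrm{big}(n)$ |

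The scale has *length* $\lambda$ if there is a strictly increasing map $\iota$ on $\lambda$ such that $\iota(\gamma)\in S_n$ whenever $\|\gamma\|\le n$.

The timing in this definition makes every guarantee persist under later losses. The test $\mathsf{Lt}$ certifies that an ordinal has decreased, and $\mathsf{Next}$ certifies that it has not decreased too much.

**Example 4.2.** There is a scale of length $\omega$ in which $w$ counts the vertices of one color. Its terms are the integers, coded by that many vertices of the color. We take $t[n]=t-1$, $S_n=\{0,\dots,n\}$ and $\mathrm{big}(n)=n+1$. The tests compare counters.

For $k\ge1$ there is a scale of length $k$ with colors $1,\dots,k$, in which $w$ is the largest color present and blank counts as $0$. Its terms $0,\dots,k$ are coded by single vertices. We take $t[n]=t-1$, $S_n=\{0,\dots,k-1\}$ and $\mathrm{big}(n)=k$. The tests pick a vertex of $A$, inspect its color, and delete the vertices of $B$ whose color is too large.

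A sequence of scales $(w_j,S^j_n,\dots)_{j\in\mathbb N}$ over the same colors is *uniform* if its tests are the levels of four leveled procedures, whose accepting runs satisfy the condition in Lemma 3.2(2). Each single level is then a scale: set $J$ to $j$, run the compiled test, and check that $J$ is still $j$.

### 4.2 Making the level part of the ordinal

The next construction makes stack failures harmless, by using the level as the most significant component of the value.

**Lemma 4.3.** *Consider a uniform sequence of scales of lengths $\lambda_j$, and let $\lambda=\lambda_0+\lambda_1+\cdots$. Suppose that, for each $h$, every $\gamma$ with $\lambda_0+\dots+\lambda_{h-1}\le\gamma<\lambda$ has norm at least $h$. Then there is a scale of length $\lambda$.*

*Proof.* Take a new color. Let $h(X)$ count the vertices of that color in $X$, and let $X^-$ be the rest of $X$. Choose an ordinal $\Omega$ above all ordinal values of the $w_j$ and all elements of the $S_n^j$. Put
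$$w(X)=(\Omega+1)\,h(X)+\min\bigl(w_{h(X)}(X^-),\Omega\bigr),$$
$$S_n=\{(\Omega+1)h+\gamma: h\le n,\ \gamma\in S_n^h\}.$$
This valuation is monotone.

The terms are the pairs $(h,t)$, where $t$ is a term of level $h$. A code of $(h,t)$ is any $X$ such that $h(X)=h$ and $X^-$ codes $t$. Define
$$(h,t)[n]=(h,t[n])\ \ (t\ne0),\qquad (h+1,0)[n]=(h,\mathrm{big}_h(n)),\qquad \mathrm{big}(n)=(n+1,0).$$

Each binary test may copy $h(A)$ into $J$, run the corresponding leveled test on $(B^-,A^-)$, and then enforce $h(B)\le|J|$. Let $h$ be the initial value of $h(A)$. If $h(B)<h$ at the end, then $\beta<\alpha$, which implies all three guarantees. Otherwise the inner run was faithful at level $h$, and its guarantee transfers to $w$.

The test $\mathsf{Lt}$ may instead enforce $h(B)<h(A)$. The test $\mathsf{Big}$ enforces $|N|<h(A)$.

The test $\mathsf{Next}$ may instead copy $h(A)$ into $J$, run the leveled $\mathsf{Big}(A^-)$, enforce $h(B)\le|J|+1$, and delete the nonblank vertices of $B^-$. If $|J|<h$ at the end, then $\beta\le(\Omega+1)h\le\alpha$. Otherwise the inner run was faithful. Then $\alpha$ exceeds every element of $S_n$ below $(\Omega+1)(h+1)$, and this ordinal is at least $\beta$.

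These options accept all the required codes. For the length, write $\gamma<\lambda$ as $\lambda_0+\dots+\lambda_{h-1}+\gamma'$ with $\gamma'<\lambda_h$, and set $\iota(\gamma)=(\Omega+1)h+\iota_h(\gamma')$. We have $h\le\|\gamma\|$ by assumption. Also $\|\gamma'\|\le\|\gamma\|$, since $\gamma'$ is a final segment of the Cantor normal form of $\gamma$. ∎

### 4.3 Joins as Veblen functions

We read a union as $\oplus$, and a join $\langle L;R\rangle$ as $g_a(x)$, where $L$ represents $a$ and $R$ represents $x$. A join is symmetric, so something must determine which side is the index. Levels do this.

Start from a scale with valuation $w$, and take a new color $\bullet$. Let $w_0(X)=\infty$ if $X$ has a $\bullet$-vertex, and $w_0(X)=w(X)$ otherwise. For $j\ge1$, define $w_j$ as follows.

- The empty set has value $0$.
- A leaf has value $1$ if $j=1$ and its color is $\bullet$. Otherwise it has value $0$.
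- A union of $L$ and $R$ has value $w_j(L)\oplus w_j(R)$.
- A join of $L$ and $R$ has value
$$\max\bigl\{g_{w_{j-1}(L)}(w_j(R)),\ g_{w_{j-1}(R)}(w_j(L)),\ \epsilon\bigr\},$$
where $\epsilon=1$ if $j\ge2$ and $w_{j-1}(L),w_{j-1}(R)\ge1$, and $\epsilon=0$ otherwise.

Here $g_\infty(0)=0$, and every other operation involving $\infty$ returns $\infty$.

**Lemma 4.4.** *Given a scale of length $\lambda_0$, with $1\le\lambda_0<\Gamma_\omega$, the valuations $w_j$ extend to a uniform sequence of scales whose lengths satisfy $\lambda_{j+1}=g_{\lambda_j}(1)$. If the given codes are single vertices, then the codes of level $1$ are simple.*

The main difficulty is the test $\mathsf{Le}$. Even at level $1$, codes have unbounded depth, so the counter $J$ cannot protect a traversal of two codes. Instead, the test visits their leaves in sequence and compares the indices that lie above consecutive leaves. Inequality (1) shows that this is enough. Recursion is needed only to enter an index, and this lowers the level. The proof is in Appendix B.

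**Corollary 4.5.** *For every $k\ge1$ there is a scale of length $\varphi_k(0)$ with simple codes, and a scale of length $\Gamma_k$.*

*Proof.* For the first scale, take level $1$ over the scale of length $k$.

For the second, put $\Gamma_{-1}=\omega$, and suppose we have a scale of length $\Gamma_{k-1}$, where $k\geq0$. An ordinal between $\Gamma_{k-1}h$ and $\Gamma_{k-1}\omega$ has at least $h$ principal summands. Lemma 4.3, applied to the constant sequence, therefore gives a scale of length $\lambda_0=\Gamma_{k-1}\omega$.

Lemma 4.4 now gives the lengths $\lambda_{j+1}=\varphi_{\lambda_j}(0)$, whose sum is $\Gamma_k$. By induction on expressions, an ordinal below $\Gamma_k$ of norm at most $n$ is below $\lambda_n$. So Lemma 4.3 applies again. ∎

The programs of these scales are primitive recursive in $k$. The operations on terms are structural recursions. Hence one primitive recursive function of $k$, $n$ and the size of a code of $t$ bounds the sizes of the codes of $t[n]$. The codes of $\mathrm{big}(n)$ have such a bound in $k$ and $n$.

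## 5 Hardness Results

Let $F_0(n)=n+1$ and $F_{d+1}(n)=F_d^{n+1}(n)$. On positive integers, every control is bounded by some $F_d$. We use the following result of Schnoebelen [22].

> For each $d$ there are two lossy counter programs. On input $m$, the first returns only values at most $F_d(m)$, and the second returns only values $m'$ with $F_d(m')\le m$. Runs without losses realize $m\mapsto F_d(m)$ and $F_d(m)\mapsto m$, respectively.

We call these programs *weak $F_d$* and *weak $F_d^{-1}$*. Below, $n\ge1$. All programs are constructed from $n$ in primitive recursive time, and exact runs take place in large enough hosts.

### 5.1 Recognizing and producing large numbers

**Lemma 5.1.** *For each control $f$ there is a program $\mathsf{Large}_{f,n}$ with an input counter $R$ that terminates only if initially $|R|\ge H_f(n)$. It has an exact terminating run for every sufficiently large input.*

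*Proof.* We may assume $f=F_d$. By Corollary 4.5, choose a scale whose length exceeds every ordinal below $\Lambda$ of norm at most $f(n)$. Taking $k=f(n)+1$ suffices.

The program chooses a blank set $A$ and a counter $N\subseteq R$. It then performs one or more rounds
$$\text{choose }B;\quad \mathsf{Next}(B,A);\quad A:=B;\quad \text{apply weak }f^{-1}\text{ to }N.$$
Finally it checks $|N|\ge n$, sets $N$ to $f(n)$, runs $\mathsf{Big}(A)$, and checks that $N$ is still $f(n)$.

Consider a terminating run with $r$ rounds, numbered backwards from the last. At the end of $\mathsf{Next}$ in round $i$ we have $|N|\ge f^i(n)$. Let $v_i$ be $w(A)$ at the start of round $i$, and let $v_0$ be $w(A)$ at the start of $\mathsf{Big}$. Then $v_r=0$, the value $v_0$ exceeds all of $S_{f(n)}$, and
$$\gamma\in S_{f^i(n)}\ \text{ and }\ \gamma<v_{i-1}\quad\Longrightarrow\quad\gamma\le v_i.$$

Take $\alpha_1>\dots>\alpha_\ell$ witnessing $\ell=\ell_f(n)$. We have $\iota(\alpha_1)<v_0$. For $i<\ell$ and $i\le r$, the inequality $\iota(\alpha_i)<v_{i-1}$ implies $\iota(\alpha_{i+1})<\iota(\alpha_i)\le v_i$. Since $v_r=0$, it follows that $r\ge\ell$. Hence initially $|R|\ge f^r(n)\ge H_f(n)$.

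For an exact run, put $t_0=\mathrm{big}(f(n))$ and $t_i=t_{i-1}[f^i(n)]$. The test $\mathsf{Lt}$ accepts codes of consecutive terms, so their values strictly decrease and some $t_r$ is $0$. Start with $|N|=f^r(n)$ and follow codes of $t_r,\dots,t_0$. ∎

**Lemma 5.2.** *For each control $f$ there are a control $f'$ and programs $\mathsf{Budget}_{f,n}$ whose output counter is always at most $H_{f'}(n)$. Some exact run outputs at least $H_f(n)$.*

*Proof.* Use the scale and the terms $t_0,\dots,t_r$ of the previous proof, which also shows that $r\ge\ell_f(n)$. Choose $F=F_{d'}\ge f$, independent of $n$, such that there are at most $F(n)$ colors, including blank, and codes of $t_i$ have at most $F^{i+1}(n)$ vertices.

The program sets a counter $Z$ to $F(n)$, chooses $A$, and enforces $|A|\le|Z|$. It repeats the following any number of times and then outputs $Z$:
$$\text{apply weak }F\text{ to }Z;\quad\text{choose }B;\quad\text{enforce }|B|\le|Z|;\quad\mathsf{Lt}(B,A);\quad A:=B.$$
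Following codes of $t_0,\dots,t_r$ gives the output $F^{r+1}(n)\ge H_f(n)$.

In an arbitrary run with $s$ rounds, let $X_0$ be $A$ after the initial size check, and let $X_i$ be $B$ after the $i$-th call to $\mathsf{Lt}$. Their values strictly decrease, so none is contained in a later one. Also $|X_i|\le F^{i+1}(n)$. Lemma 6.1 below, whose proof is independent of this section, gives $s+1\le\ell_{f'}(n)$ for a control $f'\ge F$. The output is thus at most $F^{s+1}(n)\le H_{f'}(n)$. ∎

### 5.2 Completing the reduction

**Theorem 5.3.** *For every $k\ge2$, $\mathrm{Cover}[\mathcal S]$ is $\mathbf F_\Lambda$-hard for $k$-phase-bounded protocols.*

*Proof.* A problem in $\mathbf F_\Lambda$ is decided by a counter machine whose counters sum to at most $H_f(n)$ on inputs of size $n$, for some control $f$. Take $f'$ from Lemma 5.2, and a control $f''$ with $H_{f''}>H_{f'}$. Given an input, construct the following program.

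1. Run $\mathsf{Budget}_{f,n}$.
2. Repeat any number of times: simulate the machine on the input until it accepts, return all its counters to the budget, and increment $R$. Increments of the machine take a unit from the budget, and decrements return one.
3. Run $\mathsf{Large}_{f'',n}$ on $R$, and accept.

If the machine accepts, the program has an exact accepting run in a large host.

Conversely, an accepting run performs at least $H_{f''}(n)$ simulations, which is more than its initial budget. The sum of the budget and the machine counters never increases. It decreases in every simulation that suffers a counter loss or a false zero test. Some simulation is therefore correct, and the machine accepts.

Lemma 3.1 concludes the case $k=2$. In its protocol, every reception from $Q_2^b$ leads to a sink. Placing a copy of that sink in $Q_3^r$ handles $k>2$. ∎

## 6 Matching Upper Bounds

**Lemma 6.1.** *For every control $f$ there is a control $f'$ with the following property. Let $T_1,\dots,T_\ell$ be cotrees with leaves colored from a set of at most $f(n)$ colors, all simple if $\mathcal S=\mathsf{TrivPerf}$. If $T_i$ has at most $f^i(n)$ leaves and no $T_i$ is contained in a later one, then $\ell\le\ell_{f'}(n)$.*

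The proof, in Appendix C, describes the trees that avoid a given tree using simpler constructors. It assigns decreasing ordinals to these descriptions.

**Theorem 6.2.** *$\mathrm{Cover}[\mathsf{Cographs}]$ is $\mathbf F_{\Gamma_\omega}$-complete, and $\mathrm{Cover}[\mathsf{TrivPerf}]$ is $\mathbf F_{\varphi_\omega(0)}$-complete. Both statements hold for arbitrary protocols, and for $k$-phase-bounded protocols for each $k\ge2$.*

*Proof.* Hardness is Theorem 5.3. For membership, take a shortest covering execution $C_0\to\dots\to C_m$ over all topologies of $\mathcal S$. Let $D_m$ consist of the vertex that reaches $q_f$. Obtain $D_{i-1}$ by adding to $D_i$ the vertex that acts in step $i$.

Broadcasts never block. Thus any configuration containing $C_i|D_i$ as a labelled induced subgraph can cover $q_f$ in $m-i$ steps. By minimality of $m$, no member of
$$C_m|D_m,\ \ C_{m-1}|D_{m-1},\ \ \dots,\ \ C_0|D_0$$
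embeds in a later one. The same holds for their cotrees, and the $i$-th has at most $i$ leaves.

Lemma 6.1 gives $m+1\le\ell_{f'}(|Q|)$ for a fixed control $f'$. The execution restricts to $D_0$, which has at most $m+1$ vertices. Computing $\ell_{f'}(|Q|)$ by exhaustive search, and then examining all topologies and executions within this bound, takes time primitive recursive in $H_{f'}(|Q|)$ and the size of the protocol. ∎

**Corollary 6.3.** *No algorithm for $\mathrm{Cover}[\mathsf{Cographs}]$ is provably total in $\mathsf{ATR}_0$, and none for $\mathrm{Cover}[\mathsf{TrivPerf}]$ is provably total in Peano arithmetic. This holds already for 2-phase-bounded protocols.*

*Proof.* The provably total functions of these theories are descent recursive below $\Gamma_0$ and $\varepsilon_0$, respectively [13, 14]. That is, each is elementary in its input and in the length of an elementary descending sequence below a fixed smaller ordinal. All of them are therefore eventually bounded by $H_{F_4}$, for the corresponding $\Lambda$.

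By the time hierarchy theorem, some problem in $\mathbf F_\Lambda$ cannot be decided within this bound. It reduces to coverability by a primitive recursive function. A provably total algorithm for coverability would decide it with a provably total running time, a contradiction. ∎

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

**Definition of the protocol.** To *die* is to enter a sink state.

A process in $q_{in}$ may broadcast $a$ and become a *listener*. If it first receives $a$, it becomes a *member*. A live member that receives another $a$ dies. A member that has no role yet may broadcast $b$ and become a *speaker*. If it first receives $b$, it chooses to become a *worker*, an *anchor*, or a *witness*.

A worker stores one bit for each program variable, initially zero. A speaker may broadcast any *announcement* at any time. Workers and witnesses remember which kinds of messages they have heard since the last announcement.

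A listener checks that it hears exactly one $b$, followed by blocks that describe an accepting path in the control of the program. It then enters $q_f$. It dies on any unexpected message. The blocks are as follows.

*Assignment or deletion.* The speaker announces the instruction. Workers update their bits or die accordingly.

*Test on pointers $x,y$.* The speaker announces $\mathsf{start}$. One witness broadcasts $\mathsf{first}$. Another broadcasts $\mathsf{second}$, together with a bit saying whether it heard $\mathsf{first}$. Both then die. The listener requires this bit to be $0$ for an adjacency test and $1$ for a nonadjacency test.

The speaker then announces the test, possibly exchanging $x$ and $y$. A worker in $x$ dies unless it heard $\mathsf{first}$ and not $\mathsf{second}$. In an adjacency test, a worker in $y$ dies unless it heard both. In a nonadjacency test, it dies unless it heard neither.

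*Pick from $X$ into $x$.* Let $p$ be the parity of the number of earlier picks. An anchor has a parity, initially $0$. In parity $p$ it may broadcast $\mathsf{ping}_p$ and change parity.

The speaker announces $\mathsf{start}$, and all workers become *selected*. Any number of messages $\mathsf{ping}_p$ follow, each answered by an announcement $\mathsf{yes}$ or $\mathsf{no}$. A worker ceases to be selected if the answer disagrees with whether it heard that ping.

The speaker then announces the instruction together with $p$. Anchors still in parity $p$ die. Selected workers outside $X$ die. Every remaining worker sets its $x$-bit to whether it is selected. Finally one selected worker broadcasts $\mathsf{here}$ and dies.

All other messages are ignored, meaning that there is no reception transition for them. Listeners broadcast once and then receive. Members receive, then broadcast, and can afterwards receive only to die. With a separate sink in each part of the partition, the protocol is 2-phase-bounded.

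**Completeness.** Take an exact accepting run on a graph with cotree $T$. At each internal node $\nu$, choose a child. When $T$ is simple and $\nu$ is a join, choose it so that the other child is a leaf. On the edge to the chosen child, insert from bottom to top a union, a join and a union, with new leaves $u_1,u_2,u_3$.

Let $x$ be a leaf of $T$ below the chosen child, and $y$ one below the other child. If $\nu$ is a union, then $(u_2,u_1)$ gives the pattern required for their nonadjacency test. If $\nu$ is a join, then $(u_2,u_3)$ gives the pattern for their adjacency test. In particular, the new leaves distinguish any two old leaves.

Replace each old leaf by a large clique of workers. Replace each new leaf by a clique containing one anchor and many witnesses. Add two universal vertices, as listener and speaker. The resulting topology is in $\mathcal S$.

To pick $v$, let every anchor ping, and answer according to its adjacency to $v$. Exactly the remaining workers of $v$ are selected. The other instructions are reproduced directly, so $q_f$ is covered.

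**Correctness.** Consider a covering execution on a cograph. Two listeners are never adjacent, and a live member is adjacent to exactly one listener. If live members $u,u'$ of different listeners $s,s'$ were adjacent, then $s,u,u',s'$ would induce a $P_4$.

Fix the successful listener. Other groups can affect its members only by killing them. It hears every broadcast of its members, so they have a unique speaker and follow the block structure above. Its workers, anchors and witnesses heard $b$, and therefore hear every announcement.

Consider a test with witnesses $u,u'$, and surviving workers $z$ in $x$ and $v$ in $y$. They are distinct, since they heard different messages. In an adjacency test, if $z$ and $v$ were nonadjacent, then $z,u,v,u'$ would induce a $P_4$. In a nonadjacency test, if they were adjacent, then $v,z,u,u'$ would induce one. Tests are thus correct for all surviving workers.

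Let $G_i$ be the set of live selected workers just before $\mathsf{here}$ in the $i$-th pick. It is nonempty. Two live workers have the same selection status if they have the same neighbors among the anchors that pinged, and any two workers of $G_i$ do have the same such neighbors. An anchor that misses a pick dies. Consequently:

> If two workers of $G_i$ are both live just before $\mathsf{here}$ in a later pick $l$, then both or neither belong to $G_l$.

Choose representatives $r_i\in G_i$ from the last pick to the first, reusing a later representative whenever $G_i$ contains one. We claim that $G_i$ contains exactly one vertex of $\{r_i,r_{i+1},\dots\}$. Indeed, suppose $r_l,r_{l'}\in G_i$ with $i<l<l'$. Then $r_{l'}\in G_l$ by the property above, so $r_{l'}=r_l$ by backward induction.

Now run the program on the topology, keeping live only the representatives of picks that have not yet been completed. These workers are still alive in the execution, and their bits give the values of the variables. By the claim, each pick sets its pointer to a singleton. Assignments, deletions and tests are respected. This is an accepting lossy run. ∎

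### A.2 Proof of Lemma 3.2

Comparisons of the level with constants use decrements and zero tests, followed by the restoring increments. A call to an earlier procedure is inlined, between a decrement and an increment if the level is lowered. Tail calls transfer a unit from $J$ to a spare counter, which is transferred back at the end. None of these operations gives a net increase of $J$, and each error causes a net decrease.

For the second discipline, keep for each argument a set of *suspended* vertices, some of which are *markers*. The two arguments use separate variables, all emptied on entry.

*Push.* To call with $B'\subseteq B$, pick a vertex $u$. Enforce $u\mid xy$ for all $x,y\in B$, and $v\mid ux$ for every suspended $v$ and every $x\in B$. Check that $B'$ is nonempty.

For each attached variable, guess whether it contains $B'$ or is disjoint from it, and delete the vertices of $B'$ that contradict the guess. Suspend $B\setminus B'$, saving its variable bits. Suspend $u$ as a marker, and store on it the guesses and the return location. Do this for each argument, and decrement $J$ once.

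*Pop.* Pick a marker $u$ and a vertex $z$ of the current argument. Loop over all other suspended vertices $v$. Either certify $v\mid uz$ and leave $v$ suspended, or, provided $v$ is not a marker, certify $u\mid vz$ and restore $v$. As usual, unprocessed vertices are deleted.

Read the data on $u$, restore the attached variables, and remove $u$ from the stack. Do this for each argument, and increment $J$ once. Instead of popping, the program may guess that the outermost call has finished.

Suppose that all earlier pops chose the latest pushed marker not yet popped. If the present pop does so too, the relations enforced at that push force it to restore exactly the surviving vertices of the caller. If it chooses an older marker $u$, the latest marker $u^*$ is either already deleted or satisfies $u\mid u^*z$. In the latter case $u^*\mid uz$ is false, so $u^*$ is deleted now.

Each pop consumes a marker of each stack. After a wrong pop or a premature finish, there are therefore fewer pops than pushes in total, and $J$ ends lower. This proves (1).

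For (2), take as marker the guard of $\mathrm{lca}(B)$. Successive arguments are proper clades, so all the required relations hold. The host certifies them. ∎

## B Proof of Lemma 4.4

At level $0$ we keep the given terms, codes and sets $S_n$. A binary test deletes the $\bullet$-vertices of $B$ and runs the given test. The test $\mathsf{Big}$ is unchanged.

We now treat a level $j\ge1$, assuming the result at level $j-1$. Tests without a subscript are at level $j$.

### B.1 Valuations, terms and codes

**Lemma B.1.**

1. *$w_j$ is monotone and is zero on blank sets.*
2. *If no edge connects the disjoint sets $X_0$ and $X_1$, then $w_j(X_0\cup X_1)=w_j(X_0)\oplus w_j(X_1)$.*
3. *If $w_j(X)\ge1$, then $w_{j-1}(X)=\infty$.*
4. *If $X=\langle L;R\rangle$, then $w_j(X)\ge g_{w_{j-1}(L)}(w_j(R))$. For $L'\subseteq L$ and $R'\subseteq R$ with $w_{j-1}(L')<\infty$,*
$$w_j(L'\cup R')\le\max\{1,\ g_{w_{j-1}(L')}(w_j(R'))\}.$$

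*Proof.* The defining operations are monotone, and the value of a node is at least that of either child. This gives (1) by induction. Statement (2) holds because $w_j$ is the natural sum of its values on the connected components.

For (3) with $j=1$, a set of positive value has a $\bullet$-vertex. For $j\ge2$, a minimal subtree of positive value is a join whose sides $L,R$ both have $w_{j-1}\ge1$. By induction $w_{j-2}(L)=\infty$, so this join has $w_{j-1}=\infty$.

The lower bound in (4) is part of the definition. For the upper bound, (3) gives $w_j(L')=0$, so the opposite orientation contributes $0$. The bound also holds when $L'$ or $R'$ is empty. ∎

A *form* is an expression built from $1$, $\oplus$ and unary symbols $g_a$. The indices $a$ are its *letters*, and the occurrences of $1$ are its *points*. Let $S_n^j$ consist of $0$ and the values of forms with at most $n$ symbols and letters in $S_n^{j-1}$.

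A *preterm* of level $j$ is a finite sequence of summands $p_1\oplus\dots\oplus p_m$, the empty sequence being $0$. A summand is either $1$ or $g_b(y)$, where $b$ is a term of level $j-1$ and $y$ is a nonzero preterm. Codes are defined as follows.

- The code of $0$ is a blank vertex.
- The code of $1$ is a complete binary tree of joins with $2^{j-1}$ leaves, all colored $\bullet$.
- A code of $g_b(y)$ is the join of a code of $b$ and a code of $y$.
- A code of a nonempty sum is a union of codes of its summands, in any arrangement.

This gives the assertion about simple codes in Lemma 4.4.

The preterm $t[n]$ is obtained by replacing the last summand $p$ of $t$ by $p[n]$, defined as follows.

- $1[n]=0$.
- $g_b(y)[n]=g_b(y[n])$ if the last summand of $y$ is not $1$.
- For $g_b(x\oplus1)$, let $q=g_b(x)$ if $x\ne0$, and $q=1$ otherwise. Let $\xi$ be the sum of $n+1$ copies of $q$. The result is $\xi$ if $b=0$, and the iterate $g_{b[n]}^{\,n+1}(\xi)$ otherwise.

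In the proofs below, unless stated otherwise, parts of $A$ are evaluated when they are cut or split off, and parts of $B$ are evaluated at the end of the run. By monotonicity, the guarantees of inner tests hold for these values.

### B.2 The test $\mathsf{Le}$

We first define an auxiliary test $\mathsf{One}(K)$. At level $1$, it picks a $\bullet$-vertex of $K$ and deletes the rest of $K$. At a higher level, it splits $K=\langle L;R\rangle$ and runs $\mathsf{One}_{j-1}$ on both sides. It accepts the code of $1$. By induction and Lemma B.1, it guarantees $w_j(K)\ge1$ at the start and $w_j(K)\le1$ at the end.

For points $x,y$ of a form $t$, let $W_t(x,y)$ be the word of letters on the path from the root to their least common ancestor. The case $x=y$ is allowed. Write $u\sqsubseteq v$ if $u$ is letterwise at most some subsequence of $v$.

**Lemma B.2.** *Let $\pi$ inject the points of a form $s$ into those of a form $t$. If $W_s(x,y)\sqsubseteq W_t(\pi x,\pi y)$ for all $x,y$, then the value of $s$ is at most that of $t$.*

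*Proof.* If $t$ has a letter $\infty$, the claim is trivial. Otherwise, for a set $Y$ of points, let $t|Y$ be obtained by replacing the other points by $0$ and simplifying. This does not change the words between points of $Y$. By (1), the values satisfy $t|Y\oplus t|Y'\le t|(Y\cup Y')$ for disjoint $Y,Y'$.

We use induction on $s$, and may assume that $\pi$ is onto. The case $s=1$ is clear. The case of a sum follows from the inequality above.

Let $s=g_a(s')$. The word above the common ancestor of all points of $t$ is one of the words $W_t(y,y')$, so it contains a letter at least $a$. Let $b$ be the first such letter, and let $t'$ be the form below it. Then $W_{s'}(x,y)\sqsubseteq W_{t'}(\pi x,\pi y)$ for all $x,y$. By induction $s'\le t'$, and hence $s\le g_b(t')\le t$. ∎

**Definition of the test.** The routine $\mathsf{Word}(U,x;U',y)$ repeats the following any number of times, on copies of $U$ and $U'$. It splits $U\cup\{x\}=\langle L;R\rangle$ with $x\in R$, and $U'\cup\{y\}=\langle L';R'\rangle$ with $y\in R'$. It calls $\mathsf{Le}_{j-1}(L,L')$, and removes $L$ from $U$ and $L'$ from $U'$. On exit, it deletes the vertices still in $U$.

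The test $\mathsf{Le}(B,A)$ may delete all nonblank vertices of $B$ and stop. Otherwise it proceeds as follows.

1. Choose $P\subseteq B$. Enforce that $P$ induces a disjoint union of cliques, and that $v\mid xy$ whenever $x,y\in P$ are adjacent and $v\in B\setminus P$. Do the same with a set $P'\subseteq A$.
2. For $i=1,\dots,m$, where $m$ is chosen nondeterministically:
   - Choose unvisited components $K_i$ of $P$ and $K_i'$ of $P'$. Run $\mathsf{One}$ on both, and then pick $x_i\in K_i$ and $y_i\in K_i'$.
   - Compute the set $U_i$ of neighbors of $x_i$ in $B\setminus P$, and the set $U_i'$ of neighbors of $y_i$ in $A\setminus P'$.
   - Delete the vertices of $U_i$ that belonged to an earlier $U_l$ but not to $U_{i-1}$.
   - Run $\mathsf{Word}(U_i,x_i;U_i',y_i)$. If $i>1$, also run $\mathsf{Word}(U_i\cap U_{i-1},x_i;U_i'\cap U_{i-1}',y_i)$.
3. Delete the vertices of $B$ that belonged to no $K_i$ and no $U_i$.

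Only the current sets, the previous sets, and the unions of all earlier sets are stored.

**Completeness.** For the term $0$, use the first option. For two codes of the same nonzero preterm, let $P$ and $P'$ consist of the codes of its occurrences of $1$ outside indices. Visit these from left to right. Each call to $\mathsf{Word}$ peels off corresponding index codes from the top. These are proper clades on which all stored sets are constant, as Lemma 3.2 requires. No vertex is deleted.

**Correctness.** The first option and the case $m=0$ give $\beta=0$. Otherwise, fix $P$ and $P'$ as they are after step 1. Fix $K_i$ as it is after its call to $\mathsf{One}$, and $K_i'$ as it is before that call.

Let $B^\circ$ consist of the $K_i$ and the vertices of $B\setminus P$ that survive to the end. Let $A^\circ$ consist of the $K_i'$ and the set $A\setminus P'$ as it is after step 1. Then $\beta\le w_j(B^\circ)$ and $w_j(A^\circ)\le\alpha$.

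Each $K_i$ is a clade of $B^\circ$. Step 1 excludes the vertices outside $P$ from its subtree. Any other leaf below the least common ancestor of a clique is adjacent to some vertex of that clique, which excludes the other $K_l$.

A node of $T|B^\circ$ with some $K_i$ on each side is a union. Every other node strictly above a $K_i$ has one side containing no $K_l$, which we call a *hanger*. A vertex of a hanger is adjacent to $x_i$ exactly when the hanger is attached by a join above $K_i$. The same statements hold in $A^\circ$. By step 3, all hangers of $B^\circ$ are attached by joins.

Turn $B^\circ$ into a form $s$ by replacing $K_i$ by a point $i$, unions by $\oplus$, and each hanger $L$ by the letter $w_{j-1}(L)$. Obtain a form $t$ from $A^\circ$ in the same way, ignoring hangers attached by unions.

In a call to $\mathsf{Word}$, each hanger of $B^\circ$ on the relevant path is the surviving part of exactly one peeled set $L$. The corresponding sets $L'$ lie in distinct hangers of $A^\circ$ on the corresponding path, in the same order. The guarantee of $\mathsf{Le}_{j-1}$ shows that all letters of $s$ are below $\infty$, and that
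$$W_s(i,i)\sqsubseteq W_t(i,i),\qquad W_s(i-1,i)\sqsubseteq W_t(i-1,i).\tag{2}$$
By Lemma B.1 and the guarantees of $\mathsf{One}$, we have $w_j(B^\circ)\le s<\infty$ and $t\le w_j(A^\circ)$.

It remains to extend (2) to all pairs $i<k$. Choose $l$ with $i<l\le k$ such that, in $t$, the points $l-1$ and $l$ have the same least common ancestor as all of $i,\dots,k$. Then $W_t(l-1,l)$ is a prefix of $W_t(i,k)$.

For each surviving vertex, the indices of the sets $U_h$ containing it form an interval. A hanger above both $K_i$ and $K_k$ is therefore above $K_{l-1}$ and $K_l$. Hence
$$W_s(i,k)\sqsubseteq W_s(l-1,l)\sqsubseteq W_t(l-1,l)\sqsubseteq W_t(i,k).$$
Lemma B.2 gives $s\le t$, and so $\beta\le\alpha$.

### B.3 The test $\mathsf{Lt}$

The test chooses one of four options. To *continue* means to loop at the same level with new working sets.

1. Cut $A=A_0\sqcup K$. Run $\mathsf{One}(K)$ and $\mathsf{Le}(B,A_0)$.
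2. Cut $A=A_0\sqcup A_1$ and $B=B_0\sqcup B_1$. Run $\mathsf{Le}(B_0,A_0)$, and continue with $(B_1,A_1)$.
3. Split $A=\langle L;A_1\rangle$ and $B=\langle M;B_1\rangle$. Run $\mathsf{Le}_{j-1}(M,L)$, and continue with $(B_1,A_1)$.
4. Decompose $A=\langle L;A_0\sqcup K\rangle$ and run $\mathsf{One}(K)$. One piece at a time, decompose
$$B=\langle M_1;\cdots\langle M_r;B_1\sqcup\dots\sqcup B_m\rangle\cdots\rangle,\qquad r\ge0.$$
Run $\mathsf{Lt}_{j-1}(M_i,L)$ on each $M_i$. On each $B_i$, run either $\mathsf{One}(B_i)$ or $\mathsf{Le}(B_i,L\cup A_0)$.

**Completeness.** The options follow the definition of $t[n]$, so the test accepts $(t[n],t)$ for every nonzero preterm $t$. The recursive calls in option 4 pass proper clades on which the stored sets are constant.

**Correctness.** In every case $\beta<\infty$ by Lemma B.1, so we may assume $\alpha<\infty$. Options 1 and 2 are correct by strict monotonicity of $\oplus$.

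In option 3, let $a=w_{j-1}(L)$, and let $\beta_1<\alpha_1$ be the values of the continued pair. Then $\beta\le\max\{1,g_a(\beta_1)\}<g_a(\alpha_1)\le\alpha$.

In option 4, let $a=w_{j-1}(L)$, $x=w_j(A_0)$, and $\delta=g_a(x+1)\le\alpha$. Each $B_i$ has value at most $\max\{1,g_a(x)\}<\delta$. The ordinals below $\delta$ are closed under $\oplus$ and under $g_c$ for $c<a$. Hence $\beta<\delta$.

**Terms.** Say that $t$ *reduces* to $s$ if $s$ is obtained from $t$ by zero or more steps $u\mapsto u[n]$, with arbitrary parameters $n$. By the properties of $\mathsf{Lt}$, every sequence of steps terminates, necessarily at $0$.

The *terms* of level $j$ are the preterms in which, in every sum, each summand reduces to the next. They are closed under $t\mapsto t[n]$. Indeed, the last summand is replaced by nothing, by one summand, or by a sum of copies of some $q$, and such a sum reduces to $q$.

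We also need a test $\mathsf{Le}^*(B,A)$. It sets $X:=A$, repeats "choose $Y$; $\mathsf{Lt}(Y,X)$; $X:=Y$" any number of times, and ends with $\mathsf{Le}(B,X)$. It has the guarantee of $\mathsf{Le}$. It accepts $(s,t)$ whenever $t$ reduces to $s$, provided the host holds codes of the intermediate preterms. In exact runs, the initial coloring is always chosen to provide the finitely many auxiliary codes that are needed, and acceptance is understood with such a coloring.

### B.4 The tests $\mathsf{Next}$ and $\mathsf{Big}$

**Lemma B.3.** *Let $\gamma\in S_n^j$, and let $b$ be an ordinal.*

1. *Every final segment of the Cantor normal form of $\gamma$ is in $S_n^j$.*
2. *The ordinal $z$ with $g_b(z)\le\gamma<g_b(z+1)$ is in $S_n^j$.*
3. *Suppose $\gamma<g_b(x+1)$. Put $q=\max\{1,g_b(x)\}$ and $\xi=q\cdot(n+1)$. If $b=0$, then $\gamma<\xi$. If every $c\in S_n^{j-1}$ below $b$ is at most $a$, then $\gamma<g_a^n(\xi)$.*

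*Proof.* The case $\gamma=0$ is clear. Otherwise fix a form for $\gamma$. Its top-level summands have principal values, and omitting some of them proves (1).

For (2), use induction on the form. For $1$ we have $z=0$. For a sum, $z$ is the larger of the two ordinals obtained for the summands. For $g_c(\delta)$, it is the ordinal obtained for $\delta$ if $c<b$, it is $\delta$ if $c=b$, and it is $\gamma$ if $c>b$.

For (3) with $b=0$, there are at most $n$ principal summands, each at most $q=\omega^x$.

For the other assertion, we show that a subform with $s$ symbols has value below $g_a^s(\xi)$. This is clear for $1$, and follows for sums because $g_a^s(\xi)$ is principal. Consider $g_c(\delta)$. If $c<b$, then $c\le a$ and induction applies. If $c\ge b$, the value is in the range of $g_b$ and is below $g_b(x+1)$. It is therefore at most $q<\xi$. ∎

**Definition of $\mathsf{Next}$.** The test may cut $B=B_0\sqcup K$ and run $\mathsf{One}(K)$ and $\mathsf{Le}(B_0,A)$. This gives $\beta\le\alpha+1$ and $\beta<\infty$, which suffices. Otherwise it enters a loop with three options.

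**(a)** Cut $B=B_0\sqcup B_1$ and $A=A_0\sqcup A_1$, and check that $A_0$ has a split. Run $\mathsf{Le}(B_0,A_0)$. Cut a copy of $B_1$ into any number of pieces, and run $\mathsf{Le}^*(\cdot,A_0)$ on each. Continue the loop with $(B_1,A_1)$.

**(b)** Split $B=\langle L;B_1\rangle$ and $A=\langle M;A_1\rangle$. Run $\mathsf{Le}_{j-1}(L,M)$, and continue the loop with $(B_1,A_1)$.

**(c)** Decompose $B=\langle L;B_0\sqcup K\rangle$ and run $\mathsf{One}(K)$. One piece at a time, decompose
$$A=\langle M_1;\cdots\langle M_r;A_1\sqcup\dots\sqcup A_m\rangle\cdots\rangle,\qquad r\geq0,$$
and enforce $m>|N|$. Perform the following checks and stop.

- Run $\mathsf{One}$ on a subset of each $A_i$.
- Either delete $B_0$, or split each $A_i=\langle M';A'\rangle$ and run $\mathsf{Le}_{j-1}(L,M')$ and $\mathsf{Le}(B_0,A')$.
- Either delete the nonblank vertices of $L$, or do the following. Enforce $r>|N|$. For one set $M$ chosen in advance, run $\mathsf{Le}_{j-1}(M,M_i)$ for every $i$. Finish with $\mathsf{Next}_{j-1}(L,M)$.

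The only recursive call is in tail position.

**Completeness.** Let $B$ code $t$, let $A$ code $t[n]$, and let $|N|=n$. If the last summand of $t$ is $1$, use the initial option. Otherwise use (a) to remove the summands before the last, one at a time. Each of them reduces to all later summands, so the calls to $\mathsf{Le}^*$ succeed. Then use (b) or (c), following the definition of $t[n]$. In (c), take $M=M_1$ when the index is nonzero.

**Correctness.** As before, $\beta<\infty$. We prove by backward induction along the loop that
$$\alpha\ge1,\quad\text{and every }\gamma\in S_n^j\text{ below }\beta\text{ is below }\alpha.\tag{3}$$
We may assume $\alpha<\infty$.

In (c), let $b=w_{j-1}(L)$, $x=w_j(B_0)$ and $q=\max\{1,g_b(x)\}$. Then $\beta\le g_b(x+1)$, and each $A_i$ has value at least $q$. Thus $\alpha\ge\xi=q\cdot(n+1)$. In the first alternative of the last check, $b=0$. In the second, let $a$ be $w_{j-1}(M)$ at the start of the tail call. Then $\alpha\ge g_a^n(\xi)$, and every element of $S_n^{j-1}$ below $b$ is at most $a$. In both cases Lemma B.3(3) gives (3).

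For (a) and (b), let $\beta_1,\alpha_1$ be the values of the continued pair. They satisfy (3), and in particular $\alpha\ge\alpha_1\ge1$.

In (b), with $b=w_{j-1}(L)$, we have $\beta\le\max\{1,g_b(\beta_1)\}$ and $\alpha\ge g_b(\alpha_1)$. Let $0<\gamma<\beta$ belong to $S_n^j$, and take $z$ from Lemma B.3(2). Then $z<\beta_1$, so $z<\alpha_1$. Hence $\gamma<g_b(z+1)\le\alpha$.

In (a), let $p$ be the value of $A_0$ when it is split. It is zero or principal. If $p=0$, then $\beta=0$. Otherwise the calls to $\mathsf{Le}^*$ give $\beta_1<p\cdot\omega$, so
$$\beta\le p\oplus\beta_1=p+\beta_1,\qquad \alpha\ge p+\alpha_1.$$
An element of $S_n^j$ below $\beta$ is either below $p$, or equal to $p+\gamma'$ with $\gamma'<\beta_1$. In the latter case $\gamma'\in S_n^j$ by Lemma B.3(1), so $\gamma'<\alpha_1$. This proves (3).

**The test $\mathsf{Big}$.** Put $\mathrm{big}_j(n)=g_{\mathrm{big}_{j-1}(n)}(1)$. The test splits $A=\langle L;K\rangle$, runs $\mathsf{One}(K)$, and finishes with $\mathsf{Big}_{j-1}(L)$. It accepts the required codes. It guarantees $\alpha\ge g_a(1)$ for some $a$ above all of $S_n^{j-1}$. Every form with letters below $a$ has value below $g_a(1)$, as required.

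### B.5 Length

Let $0<\gamma<g_{\lambda_{j-1}}(1)$ have norm at most $n$. In a shortest expression for $\gamma$, replace each $\Gamma_k$ outside indices by $g_{\Gamma_k}(1)$. This gives a form with at most $n$ symbols, whose letters are below $\lambda_{j-1}$ and have norm at most $n$. Replace each letter $a$ by $\iota_{j-1}(a)$, and let $\iota_j(\gamma)\in S_n^j$ be the resulting value. Put $\iota_j(0)=0$.

The comparison of two forms depends only on the relative order of their letters. Indeed, sums are compared through their principal summands, and $1$ is the least summand. Moreover, $g_a(x)$ compares with $g_b(y)$ as $x$ does with $y$ when $a=b$, and as $x$ does with $g_b(y)$ when $a<b$. Hence $\iota_j$ is well defined and strictly increasing. This completes the proof of Lemma 4.4. ∎

## C Proof of Lemma 6.1

We use the following *types* of quasi-orders:

- the empty type $0$ and the singleton $1$;
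- disjoint sums $\tau+\sigma$ and products $\tau\times\sigma$;
- words $\upsilon^*$, under subsequence embedding;
- trees $\mathsf T(\upsilon,\tau)$, with leaf labels in $\tau$, unary nodes labelled in $\upsilon$, and one binary constructor;
- trees $\mathsf U_k$, with $k$ leaf labels and two binary constructors.

We write $k$ for a sum of $k$ singletons. Trees have ordered children and are compared by homeomorphic embedding. This is the least quasi-order for which the constructors are monotone, also in their labels, and each tree is above its subtrees.

Cotrees with $k$ colors are represented in $\mathsf U_k$. Simple ones are represented in $\mathsf T(k,k)$, by turning each join and one leaf child into a unary node. In both cases, embedding implies containment of cotrees.

**Residuals.** For $x\in\tau$ we define a type $\tau/x$ and a map from $\{y\in\tau:x\not\le y\}$ to $\tau/x$. The map *reflects order*: if the image of $y$ is below that of $y'$, then $y\le y'$. With $\mathsf T=\mathsf T(\upsilon,\tau)$, the types are
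$$\begin{aligned}
1/x&=0,\\
(\tau+\sigma)/x&=\tau/x+\sigma\quad\text{for }x\in\tau\text{, and symmetrically},\\
(\tau\times\sigma)/(x,y)&=(\tau/x)\times\sigma+\tau\times(\sigma/y),\\
\upsilon^*/\varepsilon&=0,\\
\upsilon^*/(uv)&=(\upsilon/u)^*+(\upsilon/u)^*\times\upsilon\times(\upsilon^*/v)\quad\text{for a letter }u,\\
\mathsf T/\mathrm{leaf}(x)&=\mathsf T(\upsilon,\tau/x),\\
\mathsf T/u(t)&=\mathsf T\bigl(\upsilon/u,\ \tau+\upsilon\times(\mathsf T/t)\bigr),\\
\mathsf T/c(t_1,t_2)&=(\upsilon+\mathsf T/t_1+\mathsf T/t_2)^*\times\tau,\\
\mathsf U_k/\mathrm{leaf}(x)&=\mathsf U_{k-1},\\
\mathsf U_k/c(t_1,t_2)&=\mathsf T(\mathsf U_k/t_1+\mathsf U_k/t_2,\ k).
\end{aligned}$$

The maps for sums and leaves are immediate. The others are as follows, with the maps for smaller residuals applied to the parts.

- A pair avoiding $(x,y)$ is sent to a summand that records a coordinate in which it fails to dominate.
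- A word avoiding $uv$ either has no letter above $u$, or is cut at its first such letter. The remaining suffix avoids $v$.
- In a tree avoiding $u(t)$, the subtree under a unary label above $u$ avoids $t$. Each topmost such node becomes a leaf that records its label and this subtree. All remaining unary labels avoid $u$.
- In a tree avoiding $c(t_1,t_2)$, each $c$-node has a left subtree avoiding $t_1$ or a right subtree avoiding $t_2$. Working from the root, replace the node by a unary node that records this side and its subtree, and continue in the other subtree. If $c$ was the only binary constructor, the result is a word followed by a leaf.

In each case an embedding between images expands to an embedding between the original objects, by induction. So the maps reflect order.

**Ordinals.** Assign
$$o(0)=0,\qquad o(1)=1,\qquad o(\tau+\sigma)=o(\tau)\oplus o(\sigma),$$
$$o(\tau\times\sigma)=g_0(o(\tau)\oplus o(\sigma)\oplus1),\qquad o(\upsilon^*)=g_1(o(\upsilon)\oplus1),$$
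$$o(\mathsf T(\upsilon,\tau))=g_{o(\upsilon)\oplus2}(o(\tau)\oplus1),\qquad o(\mathsf U_k)=\Gamma_k.$$
Then $o(\tau/x)<o(\tau)$, by induction along the definition of residuals.

- For sums, use strict monotonicity.
- For products, both summands are below the principal ordinal $o(\tau\times\sigma)$.
- The ordinal $o(\upsilon^*)$ exceeds $o(\upsilon)$ and $o((\upsilon/u)^*)$, and is closed under $\oplus$ and $g_0$.
- The ordinal $o(\mathsf T)$ is strictly increasing in $o(\tau)$, and exceeds $o(\upsilon)$ and $o(\tau)$. It is closed under $\oplus$ and under every $g_a$ with $a<o(\upsilon)\oplus2$. This includes $a=0$, $a=1$ and $a=o(\upsilon/u)\oplus2$.
- The ordinal $\Gamma_k$ exceeds $\Gamma_{k-1}$, and is closed under $\oplus$ and $(a,x)\mapsto g_a(x)$.

The starting ordinals satisfy $o(\mathsf U_k)<\Gamma_\omega$ and $o(\mathsf T(k,k))<\varphi_\omega(0)$.

**Sizes.** Let $x_1,\dots,x_\ell$ represent the given cotrees in the starting type $\tau_0$. Put $\tau_1=\tau_0/x_1$, and map the remaining elements into $\tau_1$. By order reflection, still no element is below a later one. Repeating this gives
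$$\Lambda>o(\tau_1)>\dots>o(\tau_\ell).$$

Residuals and images are defined by structural recursion. One control $p$ therefore bounds their sizes in terms of the largest size of their inputs. Choose $m_i\ge f^{i+2}(n)$ bounding the sizes of $\tau_0,\dots,\tau_i$ and of the elements by which residuals have been taken so far.

The next such element is obtained from $x_{i+1}$, whose size is $O(m_i)$, by $i\le m_i$ maps. Its size and that of $\tau_{i+1}$ are thus at most $p^{m_i+1}(O(m_i))$. So we can take $m_{i+1}$ to be a fixed primitive recursive function of $m_i$, and $m_0$ a primitive recursive function of $n$.

The norm of $o(\tau_i)$ is at most linear in the size of $\tau_i$. Hence there is a control $f'$, depending only on $f$, with $\|o(\tau_i)\|\le f'^{\,i}(n)$ for all $i\ge1$. This gives $\ell\le\ell_{f'}(n)$. ∎
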